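# Self-triggered Control of Input-Affine Systems with Drift: $n$ Adaptively Timed Samples Suffice for Local Steering under Sussmann's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how many held control samples one packet must carry to steer a nonlinear input-affine plant exactly near an equilibrium. The plant is smooth, has $n$ states, and satisfies Sussmann's Lie bracket condition, in the form without symmetrization over the inputs. We prove that $n$ samples with adaptively chosen sampling intervals join any two states close to the equilibrium, in short time and under any positive input bound. This number is independent of the length of the brackets involved, and it is optimal for the class. With $n+1$ samples, the packet that steers to the equilibrium can be chosen continuously in the state. With equal sampling intervals, some plants of the same class need at least $2n-3$ samples. For globally Lipschitz plants of the class, we obtain a self-triggered predictive controller that reaches the equilibrium from every feasible state after finitely many $n$-sample packets, without a local feedback controller.

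## I. Introduction

Self-triggered control saves communication by deciding, at each transmission, when the next one is needed [1]. It combines naturally with Model Predictive Control (MPC), because a predictive controller can send several future inputs at once. A packet has finite size, however, and a simple actuator can only hold each received value for a prescribed time.

Hashimoto, Adachi and Dimarogonas [2] built this restriction into self-triggered MPC for nonlinear input-affine systems. Their controller sends a fixed number $N$ of held samples and selects the sampling intervals adaptively. Their analysis ends when the state enters a terminal region. There an assumed local controller takes over, and it must either run at the plant or be sampled sufficiently fast [2, Remark 2]. This last phase is a real difficulty, since for general nonlinear plants the sampling may have to become ever faster near the origin [3], [4]. The choice of $N$ is left to the designer [2, Remark 6]. These two points lead to one question: *how large must $N$ be for a single packet to replace the local controller?*

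For a controllable linear plant with $n$ states, $n$ samples suffice [5]. Exact counts are also known for particular driftless systems, such as chained forms and some low-dimensional Carnot groups [6]–[8]. For nonlinear plants with drift, the standard sufficient condition for small-time local controllability is that of Sussmann [9], see also [10]. It includes the conditions of Hermes [11] and Brunovský [12]. Its proofs cancel unwanted brackets order by order through concatenation, so the number of constant pieces they use grows with the length of the brackets. That length is unbounded even for $n=2$. Plant-dependent bounds on the number of switchings are available under other bracket conditions [13], and related bounds serve as hypotheses in the study of chattering [14]. On the negative side, Kawski [15] found a small-time locally controllable plant in $\mathbb R^4$ for which no fixed number of switchings works in arbitrarily small time. We know of no earlier bound in terms of $n$ alone for plants with drift under Sussmann's condition.

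The contribution of this paper is to show that the linear count holds for all smooth plants satisfying this condition, as stated in Assumption 1 below.

1. Any two states near the origin are joined by one packet of $n$ samples (Theorem 1). No smaller number works for the whole class (Proposition 1).
2. With $n+1$ samples, the packet that steers to the origin can be chosen continuously in the state (Theorem 1).
3. Adaptive timing is essential. For every $n\ge4$, some plant of the class needs at least $2n-3$ samples if the intervals are equal (Proposition 2).
4. If the plant is also globally Lipschitz, an MPC scheme with $n$ samples per packet is stable and reaches the origin in finite time from its feasible set. It has a prescribed minimum transmission interval and tolerates small disturbances (Theorem 2).

The main difficulty is the drift. Sampling intervals are positive, so a trajectory cannot be retraced, and $n$ samples leave no room for concatenation. We study instead the set of all packets that form a loop at the origin for an approximating system. A dimension count shows that this set has codimension at least $n$. A theorem of Borsuk–Ulam type then shows that some of these loops survive every small perturbation.

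The nilpotent approximation and the symmetries we use (sign changes and time reversal) come from [9]. The dimension count refines Krener's accessibility argument [16] by an analogue of Palatini's lemma on secant varieties [17]. The topological lemma is due to Özaydin and Volovikov [18], [19].

Section II formulates the problem. Section III reduces steering to a perturbation of $n$ polynomial equations, and Section IV solves these equations. Section V analyzes the closed loop. Section VI contains examples and the lower bounds, and Section VII concludes.

## II. Problem Formulation

### A. Notations

The Euclidean norm and its operator norm are denoted by $\|\cdot\|$. Smooth means $C^\infty$, and submanifolds are smooth, embedded and nonempty. The Lie bracket of vector fields is $[f,g]=(Dg)f-(Df)g$. A function is of class $\mathcal K_\infty$ if it is an increasing homeomorphism of $[0,\infty)$. For $\nu=(\nu_0,\dots,\nu_m)\in\mathbb N_{\ge0}^{m+1}$ we write $|\nu|=\sum_i\nu_i$.

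### B. System Definition

The plant is
$$
\dot x=\phi(x,u)=f(x)+\sum_{i=1}^m u_i\,g_i(x),\qquad x\in\mathbb R^n,\quad \|u\|\le u_{\max}, \tag{1}
$$
where $u_{\max}>0$ is arbitrary.

Let $\mathcal L$ be the free real Lie algebra on $X_0,\dots,X_m$. For a nonzero multi-degree $\nu$, let $\mathcal L_\nu$ be spanned by the brackets containing each $X_i$ exactly $\nu_i$ times. For $B\in\mathcal L$, let $f_B$ be the vector field obtained by substituting $f$ for $X_0$ and $g_i$ for $X_i$. Put
$$
E_\nu=\{f_B(0):B\in\mathcal L_\nu\}\subset\mathbb R^n .
$$
We call $\nu$ *bad* if $\nu_0$ is odd and $\nu_1,\dots,\nu_m$ are all even.

**Assumption 1** (Sussmann's condition). The fields $f,g_1,\dots,g_m$ are smooth and $\sum_\nu E_\nu=\mathbb R^n$. There are weights $\theta=(\theta_0,\dots,\theta_m)$, with $0<\theta_0\le\theta_i$ for all $i$, such that every bad $\nu$ satisfies
$$
E_\nu\subset\sum_{\mu:\ \theta\cdot\mu<\theta\cdot\nu}E_\mu . \tag{2}
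$$

Taking $\nu=(1,0,\dots,0)$ in (2) gives $f(0)=0$. We denote by $r$ the least number such that $\sum_{\theta\cdot\nu\le r}E_\nu=\mathbb R^n$. We say that Assumption 1 holds *in Hermes form* if (2) holds whenever $\nu_1,\dots,\nu_m$ are even, whatever the parity of $\nu_0$.

**Remark 1** (*Scope of Assumption 1*). Let $V_k$ be the sum of the $E_\nu$ with $\nu_1+\dots+\nu_m\le k$. Hermes' condition asks for $f(0)=0$, the rank condition $\sum_\nu E_\nu=\mathbb R^n$, and $V_k=V_{k-1}$ for all even $k\ge2$. It implies the Hermes form of Assumption 1. Indeed, the $V_k$ stabilize, so there is $k_0\ge1$ such that each $V_k$ is spanned by those of its summands that have $\nu_0\le k_0$. One can then take $\theta_0<1/k_0$ and $\theta_1=\dots=\theta_m=1$.

This covers plants with a controllable linearization. It also covers plants with $f$ odd and all $g_i$ even that satisfy the rank condition, because their brackets with an even number of control fields vanish at $0$.

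For $m\ge2$, the theorem in [9] has a more general version, in which bad brackets are first averaged over permutations of the inputs. That version is not treated here.

A *packet with $N$ samples* is a list
$$
(\delta_1,u^1),\dots,(\delta_N,u^N),\qquad \delta_j\ge0,\quad u^j\in\mathbb R^m .
$$
The actuator holds $u^1$ for the time $\delta_1$, then $u^2$ for the time $\delta_2$, and so on. After the last sample it applies zero until the next packet arrives. The packet is *admissible* if $\|u^j\|\le u_{\max}$ for all $j$, and its *duration* is $\sum_j\delta_j$. Unlike in [2], the values $u^j$ are decision variables and need not lie on a precomputed input curve.

We use the coordinates
$$
a=(a_1,\dots,a_N),\qquad a_j=(a_{j,0},\dots,a_{j,m})=(\delta_j,\delta_ju^j)\in\mathbb R^{m+1}. \tag{3}
$$
Packets with positive intervals form the open convex set $\mathcal C_N=\{a:a_{j,0}>0\text{ for all }j\}$. For $\xi\in\mathbb R^{m+1}$ put $A(\xi)=\sum_i\xi_iX_i$. The $j$th sample acts as the time-one flow of $f_{A(a_j)}$. We write $\Phi_a(x)$ for the state obtained from $x$ by these $N$ flows in succession. It is defined and smooth for all $(a,x)$ near $(0,0)$, with no sign restriction on $a$.

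### C. Optimal Control Problem

The next assumption is used only in Section V.

**Assumption 2.** For $\|u\|\le u_{\max}$, the map $\phi(\cdot,u)$ is Lipschitz on $\mathbb R^n$ with a common constant $L_\phi>0$. The stage cost $F$ is continuous, $F(0,0)=0$, and $F(x,u)\ge\alpha(\|x\|)$ for some $\alpha\in\mathcal K_\infty$.

Fix bounds $0<\Delta_{\min}\le\Delta_{\max}$ on the transmission intervals and a price $\kappa>0$ for each further transmission.

**Problem 1** (OCP). Given $x$, choose an integer $M\ge1$, a sequence of $M$ admissible packets with $n$ samples each, and transmission intervals $\Delta_1,\dots,\Delta_M\in[\Delta_{\min},\Delta_{\max}]$. The duration of the $l$th packet must not exceed $\Delta_l$. With $T=\sum_l\Delta_l$, minimize
$$
J=\int_0^TF(x(s),u(s))\,\mathrm ds+\kappa(M-1)
$$
subject to (1), $x(0)=x$ and $x(T)=0$.

A feasible choice is called a *plan*. The optimal cost is $J^*(x)$, and $\Sigma=\{x:J^*(x)<\infty\}$ is the feasible set. The next two sections show that, near the origin, a plan with $M=1$ exists.

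## III. Deriving the Steering Condition

In this section we show that, after rescaling, the equation $\Phi_a(x)=y$ is a small perturbation of a polynomial equation $\Psi(a)=0$ with many symmetries. Assumption 1 is in force, and $N$ is arbitrary.

We first break the ties between weights. Choose $v\in\mathbb R^{m+1}$ with rationally independent entries and $0<v_0<v_i$ for $i\ge1$. Write $\mu\prec\nu$ if either $\theta\cdot\mu<\theta\cdot\nu$, or $\theta\cdot\mu=\theta\cdot\nu$ and $v\cdot\mu<v\cdot\nu$. This total order is compatible with addition, and each element has finitely many predecessors. Put $E_{\prec\nu}=\sum_{\mu\prec\nu}E_\mu$.

Run through the multi-degrees in increasing order, each time extending a basis of $E_{\prec\nu}$ to a basis of $E_{\prec\nu}+E_\nu$ by vectors of $E_\nu$. This gives a basis $e_1,\dots,e_n$ of $\mathbb R^n$, where $e_k$ is added at a multi-degree $\nu^k$. Let $p_1,\dots,p_n$ be the dual basis. By construction and by (2),
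$$
p_k(E_\nu)=0\ \text{ for }\nu\prec\nu^k,\qquad \theta\cdot\nu^k\le r,\qquad \nu^k\text{ is not bad}. \tag{4}
$$

Fix an integer $\ell$ with $(\ell+1)\theta_0>r$, so that $|\nu^k|\le\ell$ for all $k$. Let
$$
\mathfrak g=\bigoplus_{|\nu|\le\ell}\mathcal L_\nu
$$
be the free nilpotent Lie algebra of step $\ell$, in which longer brackets are set to zero. With the Baker–Campbell–Hausdorff product $*$, the space $\mathfrak g$ is a Lie group. The inverse of $B$ is $-B$, and every subalgebra is a subgroup.

Let $B_\nu$ denote the component of $B$ in $\mathcal L_\nu$. Define a linear map $\pi:\mathfrak g\to\mathbb R^n$ and polynomial maps $S$ and $\Psi$ by
$$
\pi_k(B)=p_k\big(f_{B_{\nu^k}}(0)\big),\qquad S(a)=A(a_1)*\dots*A(a_N),\qquad \Psi=\pi\circ S. \tag{5}
$$

**Lemma 1.** The map $\pi$ is onto, and $\mathfrak h=\ker\pi$ is a subalgebra of $\mathfrak g$.

*Proof.* An element $B\in\mathcal L_{\nu^k}$ with $f_B(0)=e_k$ is mapped to the $k$th unit vector. Hence $\pi$ is onto.

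Each $\pi_k$ involves only one multi-degree, so $\mathfrak h$ is the direct sum of the spaces
$$
\mathfrak h_\nu=\{B\in\mathcal L_\nu:f_B(0)\in E_{\prec\nu}\},\qquad|\nu|\le\ell .
$$
Let $B\in\mathfrak h_\nu$ and $C\in\mathfrak h_\mu$. If $|\nu+\mu|>\ell$, their bracket in $\mathfrak g$ is zero. Otherwise, choose $B',C'\in\mathcal L$, made of terms of multi-degrees $\prec\nu$ and $\prec\mu$ respectively, such that $f_{B-B'}(0)=f_{C-C'}(0)=0$. The bracket of two vector fields that vanish at $0$ also vanishes at $0$. Expanding $[B-B',C-C']$ therefore gives $f_{[B,C]}(0)\in E_{\prec\nu+\mu}$. ∎

Let $\sigma_0$ reverse the order of $a_1,\dots,a_N$. For $i\ge1$, let $\sigma_i$ change the sign of $a_{j,i}$ for all $j$. These commuting linear involutions define an action of $\Gamma=(\mathbb Z/2)^{m+1}$ that preserves $\mathcal C_N$.

**Lemma 2.** For each $k$ there is a nontrivial character $\chi_k:\Gamma\to\{\pm1\}$ such that $\Psi_k(\sigma a)=\chi_k(\sigma)\Psi_k(a)$ for all $\sigma\in\Gamma$. If Assumption 1 holds in Hermes form, each $\chi_k$ is nontrivial on the subgroup $\Gamma'$ generated by $\sigma_1,\dots,\sigma_m$.

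*Proof.* The component $S_\nu(a)$ is homogeneous of degree $\nu_i$ in $(a_{1,i},\dots,a_{N,i})$. Inverting a product reverses its factors, so $S(\sigma_0a)=-S(-a)$. Hence
$$
\chi_k(\sigma_0)=(-1)^{|\nu^k|+1},\qquad \chi_k(\sigma_i)=(-1)^{\nu_i^k}\quad(i\ge1).
$$
All these signs are positive exactly when $\nu^k$ is bad, which (4) excludes. In Hermes form, no basis vector is added at a multi-degree with $\nu_1,\dots,\nu_m$ all even. This gives the second claim. ∎

We now relate $\Psi$ to the plant. For $b\in(\mathbb R^{m+1})^N$ near zero, let $Z_b=f_{S(b)}$ and let $e^{tZ_b}$ be its flow. Then
$$
\Phi_b(0)=e^{Z_b}(0)+R(b),\qquad R(b)=O(\|b\|^{\ell+1}), \tag{6}
$$
with $R$ smooth. To see this, let $X_0,\dots,X_m$ act on a smooth function $h$ as the derivations $f,g_1,\dots,g_m$. The Taylor series in $b$ of $h(\Phi_b(0))$ is $(e^{A(b_1)}\cdots e^{A(b_N)}h)(0)$, and that of $h(e^{Z_b}(0))$ is $(e^{S(b)}h)(0)$. They agree up to degree $\ell$ by the definition of $*$.

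A flow preserves its own vector field, so $Z_b(e^{tZ_b}(0))=De^{tZ_b}(0)\,Z_b(0)$. Integration in $t$ gives
$$
e^{Z_b}(0)=H(b)Z_b(0),\qquad H(b)=\int_0^1De^{tZ_b}(0)\,\mathrm dt . \tag{7}
$$
The matrix $H(b)$ is smooth in $b$, and $H(0)=I$.

For $\varepsilon,\lambda>0$, let $\Lambda_{\varepsilon,\lambda}$ multiply each $a_{j,i}$ by $\varepsilon^{\theta_i}\lambda^{v_i}$. With $b=\Lambda_{\varepsilon,\lambda}a$, define
$$
\Theta_k(a)=\varepsilon^{-\theta\cdot\nu^k}\lambda^{-v\cdot\nu^k}\;p_k\Big(H(b)^{-1}\big(\Phi_b(x)-y\big)\Big),\qquad k=1,\dots,n. \tag{8}
$$
The packet $b$ steers $x$ to $y$ if and only if $\Theta(a)=0$.

**Lemma 3.** Let $\mathcal K\subset\mathcal C_N$ be compact and let $\eta>0$. There are $\lambda,c_0,\varepsilon_0>0$ such that, whenever $0<\varepsilon\le\varepsilon_0$, $\|x\|+\|y\|\le c_0\varepsilon^r$ and $a\in\mathcal K$, the packet $\Lambda_{\varepsilon,\lambda}a$ is admissible and
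$$
\|\Theta(a)-\Psi(a)\|+\|D\Theta(a)-D\Psi(a)\|\le\eta .
$$

*Proof.* We take $\varepsilon,c_0\le1$. All estimates below concern values and first derivatives in $a$, uniformly on $\mathcal K$. By (6) and (7),
$$
H(b)^{-1}\big(\Phi_b(x)-y\big)=Z_b(0)+H(b)^{-1}R(b)+H(b)^{-1}\big(\Phi_b(x)-\Phi_b(0)-y\big). \tag{9}
$$
By (4) and homogeneity, the first term contributes to $\Theta_k$ the amount
$$
\Psi_k(a)+\sum_{\nu\succ\nu^k,\ |\nu|\le\ell}\varepsilon^{\theta\cdot(\nu-\nu^k)}\lambda^{v\cdot(\nu-\nu^k)}\,p_k\big(f_{S_\nu(a)}(0)\big).
$$
The summands with $\theta\cdot(\nu-\nu^k)=0$ carry a positive power of $\lambda$. The sample values of $b$ have the components $\varepsilon^{\theta_i-\theta_0}\lambda^{v_i-v_0}a_{j,i}/a_{j,0}$. Fix $\lambda$ so small that these summands contribute at most $\eta/3$ in total and that $b$ is admissible for all $\varepsilon\le1$. The remaining summands tend to zero with $\varepsilon$.

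With $\lambda$ fixed, the prefactor in (8) is $O(\varepsilon^{-r})$ and $\|\Lambda_{\varepsilon,\lambda}\|=O(\varepsilon^{\theta_0})$. The second term of (9) is smooth in $b$ and vanishes to order $\ell+1$ at $0$. Its contribution is therefore $O(\varepsilon^{(\ell+1)\theta_0-r})$, which tends to zero.

The third term is smooth in $(b,x,y)$ and vanishes when $x=y=0$. Both it and its derivative in $b$ are thus $O(\|x\|+\|y\|)$, and its contribution is $O(c_0)$. It remains to choose $c_0$ and then $\varepsilon_0$ small enough. ∎

## IV. Choosing Sampling Intervals

By Lemma 3, we need zeros of $\Psi$ that cannot be removed by a small perturbation. We first bound the size of the zero set. The basic observation is that a sample whose value and length are both free adds at least two dimensions to a family of states, until the whole space is filled.

**Lemma 4.** Let $\mathcal M\subset\mathfrak g$ be a submanifold of dimension $d$. Suppose that the map $\Pi(\gamma,\xi)=\gamma*A(\xi)$ has constant rank $d'$ on a nonempty open set $\mathcal O\subset\mathcal M\times\mathbb R^{m+1}$. Then
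$$
d'\ge\min\{d+2,\ \dim\mathfrak g\}.
$$

*Proof.* Let $Y_\xi$ be the left-invariant vector field determined by $A(\xi)$. Its flow is $e^{tY_\xi}(\gamma)=\Pi(\gamma,t\xi)$. The $X_i$ generate $\mathfrak g$, so a submanifold to which all the $Y_\xi$ are tangent has full dimension. Clearly $d'\ge d$. We assume $d'\le d+1$ and prove that $d'=\dim\mathfrak g$.

If $Y_\xi(\gamma)\in T_\gamma\mathcal M$ throughout $\mathcal O$, then by linearity in $\xi$ all these fields are tangent to an open part of $\mathcal M$. Hence $d=\dim\mathfrak g$.

Otherwise, shrink $\mathcal O$ so that $Y_\xi(\gamma)\notin T_\gamma\mathcal M$ on it. Fix $(\gamma,\xi)\in\mathcal O$, and for $\zeta\in\mathbb R^{m+1}$ put
$$
z_\zeta(t)=\big(De^{tY_\xi}(\gamma)\big)^{-1}Y_\zeta\big(e^{tY_\xi}(\gamma)\big).
$$
By variation of constants, for $s>0$ the range of $D\Pi(\gamma,s\xi)$ is the image under $De^{sY_\xi}(\gamma)$ of
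$$
W_s=T_\gamma\mathcal M+\Big\{\int_0^sz_\zeta(t)\,\mathrm dt:\ \zeta\in\mathbb R^{m+1}\Big\}.
$$
Since $z_\xi(t)=Y_\xi(\gamma)$, the space $W_s$ contains $W=T_\gamma\mathcal M\oplus\mathbb RY_\xi(\gamma)$, which has dimension $d+1$. For $s$ near $1$ we have $\dim W_s=d'\le d+1$, so $W_s=W$. Differentiating the integral at $s=1$ gives $z_\zeta(1)\in W$. In other words,
$$
Y_\zeta\big(\Pi(\gamma,\xi)\big)\in\operatorname{range}D\Pi(\gamma,\xi)\qquad\text{for all }\zeta .
$$
This holds at every point of $\mathcal O$. By the constant rank theorem, $\Pi$ maps a small open subset of $\mathcal O$ onto a $d'$-dimensional submanifold to which every $Y_\zeta$ is tangent. Thus $d'=\dim\mathfrak g$. ∎

Along a family of loops, every dimension gained must be lost again. Applying Lemma 4 both forward and backward in time turns this into a bound on the family.

**Lemma 5.** Let $\mathcal Z\subset\mathcal C_N$ be a submanifold of codimension $c$ on which $\Psi=0$. If $c<N$, then $D\Psi$ has rank $n$ at some point of $\mathcal Z$. In all cases, $c\ge\min\{N,n\}$.

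*Proof.* The second claim follows from the first, because $T_a\mathcal Z\subset\ker D\Psi(a)$.

On the manifold $\mathfrak h\times\mathcal Z$, consider the maps
$$
\gamma_j(B,a)=B*A(a_1)*\dots*A(a_j),\qquad j=0,\dots,N .
$$
Pass to a nonempty open subset on which all the maps $\gamma_j$ and $(\gamma_{j-1},a_j)$ have constant rank. Denote these ranks by $d_j$ and $d_j'$. The map $(\gamma_j,a_j)$ differs from $(\gamma_{j-1},a_j)$ by a diffeomorphism of $\mathfrak g\times\mathbb R^{m+1}$, so it also has rank $d'_j$. Define the nonnegative integers
$$
c_j^+=d_{j-1}+m+1-d_j',\qquad c_j^-=d_j+m+1-d_j' .
$$

*Step 1: $\sum_jc_j^+\le c$.* At a point of the open subset, let $T_j$ be the space of tangent vectors annihilated by the differentials of $B,a_1,\dots,a_j$. Then $\dim T_0=N(m+1)-c$ and $T_N=\{0\}$. Since $T_{j-1}\subset\ker D\gamma_{j-1}$,
$$
\dim T_{j-1}-\dim T_j=\operatorname{rank}\big(Da_j|_{T_{j-1}}\big)\le\operatorname{rank}\big(Da_j|_{\ker D\gamma_{j-1}}\big)=d_j'-d_{j-1}=m+1-c_j^+ .
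$$
Summation over $j$ gives the claim.

*Step 2: $\sum_jc_j^-=\sum_jc_j^+$.* For $a\in\mathcal Z$ we have $S(a)\in\mathfrak h$, and $\mathfrak h$ is a subgroup by Lemma 1. Thus $\gamma_N$ takes values in $\mathfrak h$, and $\gamma_N(\cdot,a)$ is a diffeomorphism of $\mathfrak h$. Hence $d_N=d_0=\dim\mathfrak h$. Now sum the identities $c_j^--c_j^+=d_j-d_{j-1}$.

*Step 3: if $d_j<\dim\mathfrak g$ for all $j$, then $c\ge N$.* Suppose that $c_j^+=0$. Locally the image of $\gamma_{j-1}$ is a submanifold $\mathcal M$ of dimension $d_{j-1}$, and $(\gamma_{j-1},a_j)$ is a submersion onto an open set $\mathcal O\subset\mathcal M\times\mathbb R^{m+1}$. Since $\gamma_j=\Pi(\gamma_{j-1},a_j)$, the map $\Pi$ has constant rank $d_j$ on $\mathcal O$. Lemma 4 gives $d_j\ge d_{j-1}+2$, that is, $c_j^-\ge2$.

The same argument applied to $\gamma_{j-1}=\Pi(\gamma_j,-a_j)$ shows that $c_j^-=0$ implies $c_j^+\ge2$. Therefore
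$$
c_j^++c_j^-\ge2\qquad\text{for every }j .
$$
Steps 1 and 2 now give $2N\le2c$.

*Step 4.* If $c<N$, then $d_j=\dim\mathfrak g$ for some $j$. Let $(\bar B,\bar a)$ be a point of the open subset. Right multiplication by $A(\bar a_{j+1})*\dots*A(\bar a_N)$ is a diffeomorphism. Hence the map $(B,a)\mapsto B*S(a)$, now considered on all of $\mathfrak h\times\mathcal C_N$, has a surjective differential at $(\bar B,\bar a)$. Multiply it on the left by $-\bar B$. Its partial derivative in $B$ then has range $\mathfrak h$, and its partial derivative in $a$ is $DS(\bar a)$. So $\mathfrak h+\operatorname{range}DS(\bar a)=\mathfrak g$, and $D\Psi(\bar a)=\pi\circ DS(\bar a)$ is onto. ∎

The existence of zeros comes from symmetry. For a finite group $G$, let $\mathcal T(G)$ be the join of $n+1$ copies of $G$. Its vertices are the pairs $(i,\sigma)$ with $0\le i\le n$ and $\sigma\in G$, and its simplices are the sets of vertices with distinct first entries. The group $G$ acts freely on this $n$-dimensional complex through the second entry.

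**Lemma 6** (Özaydin, Volovikov). Let $G=(\mathbb Z/2)^s$ act on each coordinate of $\mathbb R^n$ by a nontrivial character. Then every continuous equivariant map $\mathcal T(G)\to\mathbb R^n$ has a zero.

The standard proof is recalled in the Appendix.

**Lemma 7.** Let $G\subset\Gamma$ be a subgroup on which all the $\chi_k$ are nontrivial. Let $\mathcal C\subset\mathcal C_N$ be nonempty, convex, $G$-invariant and open in its affine hull. Suppose that the zero set of $\Psi$ in $\mathcal C$ is a finite union of submanifolds of $\mathcal C$, called strata.

(a) Some stratum has codimension at most $n$ in $\mathcal C$.

(b) If all strata have codimension at least $n$, there is an affine map $\iota$ from an $n$-simplex $\mathcal D$ into $\mathcal C$ such that $\Psi\circ\iota$ has no zero on $\partial\mathcal D$ and has nonzero Brouwer degree over $0$.

*Proof.* For $a^0,\dots,a^n\in\mathcal C$, define $\iota:\mathcal T(G)\to\mathcal C$ by $\iota(i,\sigma)=\sigma a^i$ on vertices, and extend it affinely over each simplex. By Lemma 2, $\Psi\circ\iota$ is equivariant.

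Let $t$ range over an open simplex of dimension $d$. The map $(a^0,\dots,a^n,t)\mapsto\iota(t)$ is a submersion into $\mathcal C$, as one sees by varying a single $a^i$ that has a positive coefficient. The preimage of a stratum of codimension greater than $d$ thus has dimension less than $\dim\mathcal C^{n+1}$, and it projects to a null set in $\mathcal C^{n+1}$. We choose $(a^0,\dots,a^n)$ outside these finitely many null sets. Then the image of each open $d$-simplex misses all strata of codimension greater than $d$.

If (a) failed, $\Psi\circ\iota$ would have no zero, contrary to Lemma 6.

In case (b), $\Psi\circ\iota$ has no zero on the $(n-1)$-skeleton. Suppose that its degree vanishes on every $n$-simplex. By Hopf's theorem, its restriction to the boundary of such a simplex extends to a map of the simplex into $\mathbb R^n\setminus\{0\}$. The group permutes the $n$-simplices freely, so we may choose an extension on one simplex of each orbit and transport it by the action. The result is an equivariant map without zeros, again contrary to Lemma 6. ∎

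We can now prove the main result.

**Theorem 1.** Let the plant (1) satisfy Assumption 1. There are $\rho,K>0$ such that the following hold.

(i) Whenever $\|x\|+\|y\|\le\rho$, an admissible packet with $n$ samples steers $x$ to $y$, with
$$
\sum_j\delta_j\le K\big(\|x\|+\|y\|\big)^{\theta_0/r}. \tag{10}
$$

(ii) For $\|x\|\le\rho$ there is an admissible packet with $n+1$ samples that steers $x$ to $y=0$, satisfies (10), and depends continuously on $x$ in the coordinates (3).

(iii) Suppose that Assumption 1 holds in Hermes form. Then for almost every $\bar\delta\in(0,\infty)^n$, statement (i) holds with $(\delta_1,\dots,\delta_n)$ proportional to $\bar\delta$. Here $\rho$ and $K$ may depend on $\bar\delta$.

*Proof.* The case $x=y=0$ is served by the packet of zero duration. For every $N$, the zero set of $\Psi$ in $\mathcal C_N$ is semialgebraic, and is therefore a finite union of submanifolds [20].

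(i) Take $N=n$. By Lemma 5, every stratum has codimension at least $n$. Let $\iota:\mathcal D\to\mathcal C_n$ be given by Lemma 7(b) with $G=\Gamma$. Apply Lemma 3 with
$$
\mathcal K=\iota(\mathcal D),\qquad 0<\eta<\min_{\partial\mathcal D}\|\Psi\circ\iota\| .
$$
Put $\rho=c_0\varepsilon_0^r$ and $\varepsilon=((\|x\|+\|y\|)/c_0)^{1/r}$. The linear homotopy between $\Psi\circ\iota$ and $\Theta\circ\iota$ has no zero on $\partial\mathcal D$. So $\Theta\circ\iota$ has nonzero degree, and $\Theta(a)=0$ for some $a\in\mathcal K$. The packet $\Lambda_{\varepsilon,\lambda}a$ is admissible and steers $x$ to $y$. Its duration is $\varepsilon^{\theta_0}\lambda^{v_0}\sum_ja_{j,0}$, which gives (10).

(ii) Take $N=n+1$. By Lemma 7(a), some stratum has codimension at most $n<N$. Lemma 5 then gives a zero $\bar a\in\mathcal C_{n+1}$ of $\Psi$ at which $D\Psi$ has a right inverse $Q$. Choose a closed ball $\mathcal B\subset\mathbb R^n$ about $0$ so small that $\mathcal K=\bar a+Q\mathcal B$ lies in $\mathcal C_{n+1}$ and $\|I-D\Psi(a)Q\|\le1/4$ on $\mathcal K$. Apply Lemma 3 with $\eta\|Q\|\le1/4$ and with $\eta$ at most half the radius of $\mathcal B$. Then
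$$
z\mapsto z-\Theta(\bar a+Qz) \tag{11}
$$
maps $\mathcal B$ into itself and is a contraction with constant $1/2$. With $y=0$ and $\varepsilon=(\|x\|/c_0)^{1/r}$, its fixed point $z(x)$ is continuous for $0<\|x\|\le c_0\varepsilon_0^r$. The packet $\Lambda_{\varepsilon,\lambda}(\bar a+Qz(x))$ steers $x$ to $0$, satisfies a bound of the form (10), and tends to zero with $x$. We take the smaller $\rho$ and the larger $K$ from (i) and (ii).

(iii) Take $N=n$, and restrict the projection $a\mapsto(a_{1,0},\dots,a_{n,0})$ to each stratum. By Sard's theorem, almost every $\bar\delta$ is a regular value of all these restrictions. Each stratum then meets the affine space
$$
\mathcal C=\{a:a_{j,0}=\bar\delta_j\text{ for all }j\}
$$
either in the empty set or in a submanifold of codimension at least $n$ in $\mathcal C$. This space is $\Gamma'$-invariant. By Lemma 2 we may apply Lemma 7(b) with $G=\Gamma'$, and conclude as in (i). The scaling $\Lambda_{\varepsilon,\lambda}$ preserves the proportions of the intervals. ∎

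**Remark 2** (*Computing the packet*). The simplex in (i) and the pair $(\bar a,Q)$ in (ii) do not depend on the state. The on-line task in (i) is thus a system of $n$ equations on a fixed $n$-simplex. With one more sample, the iteration (11) solves it at a geometric rate. We do not estimate the cost of the off-line step or the size of $\rho$.

## V. Stability Analysis

Theorem 1 allows the predictive controller to work all the way to the origin.

**Algorithm 1** (Self-triggered MPC with $n$ samples per packet).

1. At time $t_k$, the plant sends $x(t_k)$ and the controller solves Problem 1 for this state.
2. The controller transmits the first packet of an optimal plan and sets $t_{k+1}=t_k+\Delta_1$.
3. The actuator executes the packet and then applies zero until $t_{k+1}$.
4. The steps are repeated at $t_{k+1}$.

By construction, $t_{k+1}-t_k\ge\Delta_{\min}$ for all $k$.

**Lemma 8.** Under Assumptions 1 and 2, the following hold.

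(a) Problem 1 has a minimizer for every $x\in\Sigma$.

(b) There are $\rho_1,K_1>0$, independent of $\Delta_{\min}$ and $\kappa$, such that every $x$ with $\|x\|\le\rho_1$ has a one-packet plan of cost at most $\beta(\|x\|)$, where $\beta(s)=K_1s^{\theta_0/r}$.

(c) There is $\psi\in\mathcal K_\infty$ such that every plan from $x$ has cost at least $\psi(\max_t\|x(t)\|)$, and running cost at least $\psi(\|x\|)$ on $[0,\Delta_1]$.

*Proof.* (a) Along a minimizing sequence, $M$ is bounded because $\kappa>0$. For fixed $M$ the parameters range over a compact set, and the terminal state and the cost are continuous in them.

(b) Choose $\rho_1\le\rho$ with $K\rho_1^{\theta_0/r}\le\Delta_{\max}$. Use Theorem 1(i) with $y=0$, and take $\Delta_1=\Delta_{\max}$. The stage cost is uniformly bounded while the samples are applied, and is zero afterwards. The claim follows from (10).

(c) Let $\phi_0>0$ bound $\|\phi(0,u)\|$ for admissible $u$. In the ball of radius $s$ the speed is at most $L_\phi s+\phi_0$. A state of norm at least $s$ therefore keeps norm at least $s/2$ for the time $\tau(s)=s/(2L_\phi s+2\phi_0)$. Both claims hold with $\psi(s)=\alpha(s/2)\min\{\tau(s),\Delta_{\min}\}$. ∎

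**Theorem 2.** Let Assumptions 1 and 2 hold, and apply Algorithm 1.

(i) The origin is Lyapunov stable. From every $x(t_0)\in\Sigma$, the state reaches the origin after at most $1+J^*(x(t_0))/\kappa$ packets and stays there. From a neighborhood of the origin, it does so after one packet.

(ii) Let $\mathcal X$ be a compact set of states, each of which can be driven asymptotically to the origin by a measurable input with $\|u\|\le u_{\max}$. Then $\mathcal X\subset\Sigma$ for all sufficiently small $\Delta_{\min}>0$.

(iii) Suppose that the actual plant is $\dot x=\phi(x,u)+w$ with $\|w(t)\|\le w_{\max}$, and put $L_w=(e^{L_\phi\Delta_{\max}}-1)/L_\phi$. For every $J_0>0$ there is $\bar w>0$ with the following property. If $J^*(x(t_0))\le J_0$ and $w_{\max}\le\bar w$, then Problem 1 is feasible at every $t_k$, and for all sufficiently large $k$,
$$
\|x(t_k)\|\le L_ww_{\max},\qquad \sup_{t\ge t_k}\|x(t)\|\le L_ww_{\max}+\psi^{-1}\big(\beta(L_ww_{\max})\big).
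$$

*Proof.* Write $x_k=x(t_k)$, and let $M_k$ be the number of packets in the optimal plan chosen at $t_k$.

(i) If $M_k=1$, then $x_{k+1}=0$. If $M_k\ge2$, the remaining packets form a plan from $x_{k+1}$, so
$$
J^*(x_{k+1})\le J^*(x_k)-\kappa .
$$
This can happen at most $J^*(x_0)/\kappa$ times. Since $J^*(0)=0$, Lemma 8(c) shows that optimal plans from the origin stay at the origin.

The sequence $J^*(x_k)$ is nonincreasing. For $\|x_0\|\le\rho_1$, Lemma 8 therefore gives $\|x(t)\|\le\psi^{-1}(\beta(\|x_0\|))$ for all $t\ge t_0$, which proves stability. If also $\beta(\|x_0\|)<\kappa$, then $M_0=1$.

(ii) Each $x\in\mathcal X$ can be steered into the open ball of radius $\rho_1$. By $L^1$ approximation of the input, this can be done by an admissible step input whose steps have positive length at most $\Delta_{\max}$. The same input works on a neighborhood of $x$. Cover $\mathcal X$ by finitely many such neighborhoods, and let $\Delta_{\min}$ be at most the shortest step that occurs. Sending each step as one packet, and finishing with Lemma 8(b), gives a plan.

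(iii) Suppose that $J^*(x_k)\le J_0$. The optimal plan lasts at most $T_0=(1+J_0/\kappa)\Delta_{\max}$, and its predicted trajectory lies in the ball of radius $\psi^{-1}(J_0)$. By Gronwall's inequality, the actual state differs from the prediction by at most $L_ww_{\max}$ on $[t_k,t_{k+1}]$.

Apply the remaining $M_k-1$ packets to the nominal model, starting from $x_{k+1}$. The resulting trajectory stays within $e^{L_\phi T_0}L_ww_{\max}$ of the old prediction. For small $w_{\max}$ we can therefore append one packet from Lemma 8(b), and we obtain a plan with $M_k$ packets. Lemma 8 and the uniform continuity of $F$ on compact sets give
$$
J^*(x_{k+1})\le J^*(x_k)-\psi(\|x_k\|)+\omega(w_{\max}), \tag{12}
$$
where $\omega$ does not depend on $x_k$ and $\omega(w_{\max})\to0$ as $w_{\max}\to0$.

Choose $s\in(0,\rho_1]$ with $\beta(s)<\min\{\kappa,J_0\}$. Choose $\bar w$ so small that, for all $w_{\max}\le\bar w$, inequality (12) is valid, $\omega(w_{\max})\le\psi(s)/2$ and $L_ww_{\max}\le s$. As long as $\|x_k\|>s$, the optimal cost decreases by at least $\psi(s)/2$ at each step. Hence $\|x_k\|\le s$ for some $k$.

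At such a step $J^*(x_k)<\kappa$, so $M_k=1$ and $\|x_{k+1}\|\le L_ww_{\max}\le s$. The first bound follows by induction. The second follows from Lemma 8(b) and (c), together with the bound on the prediction error. ∎

**Remark 3** (*On the role of the optimizer*). Problem 1 is finite-dimensional for each $M$ but is in general nonconvex. Theorem 2 assumes that a global minimizer is used.

## VI. Examples

The examples below concern Theorem 1, so they only need to satisfy Assumption 1.

### A. Linear case

**Proposition 1.** The plant $\dot x_1=u$, $\dot x_i=x_{i-1}$ for $2\le i\le n$, satisfies Assumption 1. No packet with fewer than $n$ samples steers $(0,\dots,0,\eta)$, $\eta\ne0$, to the origin.

*Proof.* Assumption 1 follows from Remark 1. An input that does the steering on $[0,T]$ is nonzero. Since $x_1,\dots,x_{n-1}$ start and end at zero, it is orthogonal on $[0,T]$ to all polynomials of degree at most $n-2$. If it had at most $n-2$ sign changes, some polynomial of degree at most $n-2$ would have the same sign pattern, and hence a positive inner product with it. So it has at least $n-1$ sign changes, and at least $n$ samples. ∎

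### B. Nonlinear case

*Long brackets.* Consider
$$
\dot x_1=u,\qquad \dot x_i=x_{i-1}^3\quad(2\le i\le n).
$$
The drift is odd and $\operatorname{ad}_{\partial_i}^3f=6\,\partial_{i+1}$ for $i<n$, so Remark 1 applies. The plant is invariant under $u\mapsto su$, $x_i\mapsto s^{3^{i-1}}x_i$. Any bracket with a nonzero last component at the origin therefore contains the control field $3^{n-1}$ times. Nevertheless $n$ samples suffice, for almost every choice of the proportions of the intervals.

*A spacecraft with two torques.* With the Rodrigues vector $q\in\mathbb R^3$ and the angular velocity $\Omega\in\mathbb R^3$, the equations are
$$
\dot q=\tfrac12\big(\Omega+q\times\Omega+(q\cdot\Omega)q\big),\qquad
\dot\Omega=\big(k_1\Omega_2\Omega_3+u_1,\ \ k_2\Omega_3\Omega_1+u_2,\ \ k_3\Omega_1\Omega_2\big),
$$
where $k_3\neq0$. The fields $g_1$, $g_2$, $[g_1,[g_2,f]]$ and their brackets with $f$ span $\mathbb R^6$ at the origin.

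The rotations $\operatorname{diag}(-1,1,-1)$ and $\operatorname{diag}(1,-1,-1)$, acting on both $q$ and $\Omega$, preserve $f$ and each reverse one control field. Their only common fixed vector is zero, so $E_\nu=\{0\}$ when $\nu_1$ and $\nu_2$ are even. Assumption 1 thus holds in Hermes form. One packet of six samples brings the spacecraft to rest at the target attitude from every nearby state, although the linearization is not stabilizable.

*Intervals that must depend on the state.* Consider Stefani's example [21],
$$
\dot x_1=u,\qquad\dot x_2=x_1,\qquad\dot x_3=x_1^3x_2 .
$$
The dilation $\operatorname{diag}(s_1,s_0s_1,s_0^2s_1^4)$ maps $(f,g)$ to $(s_0f,s_1g)$. So $E_\nu=\{0\}$ unless $\nu$ is $(0,1)$, $(1,1)$ or $(2,4)$, and none of these is bad. Since $[g,f](0)=\partial_2$ and $[[g,f],\operatorname{ad}_g^3f]=6\,\partial_3$, Assumption 1 holds.

Start with $x_1=x_2=0$. Direct integration shows that the packet
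$$
(\delta_1,\delta_2,\delta_3)=\tau(1,1,2),\qquad(u^1,u^2,u^3)=s(3,-5,1)
$$
returns $x_1$ and $x_2$ to zero and changes $x_3$ by $7s^4\tau^6$. The reversed packet changes $x_3$ by $-7s^4\tau^6$.

For any fixed proportions of three positive intervals, the sample vectors that return $x_1$ and $x_2$ to zero form a line. Along this line the change of $x_3$ is a fixed multiple of $s^4\tau^6$, so it cannot take both signs. The proportions must therefore be chosen according to the state. In particular, Theorem 1(iii) fails without the Hermes form.

### C. Comparison with periodic sampling

**Proposition 2.** For every $n\ge4$ there is a polynomial single-input plant with $n$ states that satisfies Assumption 1 in Hermes form and has the following property. No packet with at most $2n-4$ samples of equal length steers $(0,\dots,0,\eta)$, $\eta\ne0$, to the origin, whatever the common length and the sample values.

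*Proof.* Put $q=n-1$ and $N=2n-4=2q-2$. Consider
$$
\dot x_1=u,\qquad\dot x_i=x_{i-1}\quad(2\le i\le q),\qquad\dot x_n=P(x_1,\dots,x_q),
$$
where $P\neq0$ is homogeneous of odd degree $d\ge3$ and divisible by $x_1^2$.

We first check Assumption 1. For $0\le j<q$, the field $\operatorname{ad}_f^jg$ equals $(-1)^j\partial_{j+1}$ plus a multiple of $\partial_n$ whose coefficient does not depend on $x_n$. Moreover $\operatorname{ad}_g^2f=(\partial_1^2P)\,\partial_n$, and $\partial_1^2P\ne0$. Further brackets with the fields $\operatorname{ad}_f^jg$ produce every partial derivative of this coefficient, and one of these is a nonzero constant. The rank condition therefore holds. Since $f$ is odd and $g$ is constant, Remark 1 applies.

Start with $x_1=\dots=x_q=0$ and use $N$ samples of length $\delta$. For $i\le q$ we have $x_i(t)=\delta^i\bar x_i(t/\delta)$, where $\bar x_i$ is the response for $\delta=1$. The sample vectors that return $x_1,\dots,x_q$ to zero thus form a subspace $U\subset\mathbb R^N$ independent of $\delta$. By the sign-change argument of Proposition 1, no nonzero vector of $U$ is supported on the first $q$ entries. The $q$ conditions defining $U$ are therefore independent, and $\dim U=N-q=q-2$.

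For a sample vector in $U$, the change of $x_n$ is a polynomial $I_P$. It has degree at most $qd+1$ in $\delta$, and it is homogeneous of degree $d$ on $U$. Such polynomials form a space of dimension
$$
(qd+2)\binom{d+q-3}{q-3}=O(d^{\,q-2}).
$$
The allowed polynomials $P$, together with zero, form a space of dimension $\binom{d+q-3}{q-1}$, which grows like $d^{\,q-1}$. The map $P\mapsto I_P$ is linear, so for large odd $d$ there is $P\ne0$ with $I_P\equiv0$.

For this plant, every packet of $N$ equal intervals that returns $x_1,\dots,x_q$ to zero leaves $x_n$ unchanged. A shorter packet ending at the origin could be padded with zero samples, so it is excluded as well. ∎

By Theorem 1(iii), the same plants are steered locally by $n$ samples for almost every choice of the proportions of the intervals. For large $n$, freeing the sampling instants thus reduces their packet size by a factor of nearly two or more.

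## VII. Conclusion and Future Work

We showed that a smooth input-affine plant with $n$ states satisfying Assumption 1 can be steered exactly, near its equilibrium, by one packet of $n$ adaptively timed samples. This number is optimal for the class, and equal intervals can require at least $2n-3$ samples. For globally Lipschitz plants, the result removes the need for a local controller in self-triggered MPC. By Kawski's example [15], Assumption 1 cannot be replaced by small-time local controllability alone.

Three questions remain open. We do not know the exact worst-case number of samples for equal intervals, or whether continuity in the state can really require the extra sample of Theorem 1(ii). We also do not know whether a bound in terms of $n$ alone holds under the symmetrized version of Sussmann's condition.

## Appendix

*(Proof of Lemma 6).* Write $\mathcal T=\mathcal T(G)$. An equivariant map without zeros would be a nowhere vanishing section of the vector bundle $(\mathcal T\times\mathbb R^n)/G\to\mathcal T/G$. The $n$th Stiefel–Whitney class of this bundle would then vanish.

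The bundle is the sum of the line bundles given by the $n$ characters. In the polynomial ring $H^*(BG;\mathbb F_2)=\mathbb F_2[t_1,\dots,t_s]$, a nontrivial character has a nonzero linear form as its first Stiefel–Whitney class. The product of these $n$ forms is nonzero, and the $n$th class of our bundle is its pullback under the classifying map $\mathcal T/G\to BG$.

As a join of $n+1$ nonempty sets, $\mathcal T$ is $(n-1)$-connected. The classifying map is therefore $n$-connected, and it induces an injection on $H^n(\,\cdot\,;\mathbb F_2)$. Hence the $n$th class does not vanish, which is a contradiction. ∎
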